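# Coding for Parallel Channels: How Far the Rate Penalty of the Gallager Bounds Can Be Reduced

Claude

*Autonomous unpublished manuscript*

*Abstract*— **For binary linear codes sent over parallel symmetric channels with a random mapper, the 1961 Gallager bound guarantees reliable maximum-likelihood (ML) decoding when the rate plus a distance-spectrum penalty is below the capacity $C$. We study the smallest factor by which this penalty may be multiplied for all linear codes. An example shows that it is at least $C/\ln(1+\theta)$, where $1-\theta$ is the minimum mean-square error of a uniform input bit. A new bound attains this value exactly in two cases: channels sufficiently close to erasure channels, and Gaussian channels with fixed, unequal signal-to-noise ratio (SNR) proportions at sufficiently low SNR. For non-systematic repeat-accumulate codes on Gaussian channels, as the number of repetitions grows, the new bound gives the true gap to capacity to leading order. That gap is half the one given by the optimized Gallager bound.**

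## I. INTRODUCTION

Under fading, puncturing or multi-carrier signaling, the bits of one codeword meet channels of different quality. A standard model sends each bit through one of $J$ parallel channels, picked by a random mapper. One would like to read from the distance spectrum of a code the set of channels on which it is reliable.

Liu et al. [10] obtained inner bounds on this set from the 1961 Gallager bound [5]. Sason and Goldenberg [11], [12] optimized its tilting measures, and extended the second Duman–Salehi (DS2) bound to parallel channels. Their simulations suggested that the bounds could be tightened further. Here we measure by how much.

The Gallager bound yields a condition $R+\xi<C$. The penalty $\xi$, defined in (4), compares the weight enumerator with that of a random code, and it refines the Shulman–Feder penalty [13]. Let $\kappa^*$ be the least $\kappa$ for which $R+\kappa\xi<C$ suffices for all linear codes. We prove that

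$$\kappa^*\ge\frac{C}{\ln(1+\theta)}>\frac12 .$$

The first inequality is an equality near erasure channels, and on unequal Gaussian channels at low SNR. For other Gaussian systems we only bound $\kappa^*$ from both sides.

The closest earlier criteria are those of [11] and the typical-pairs bound [1], [8]. Even when fully optimized, they give no factor below one. For a single Gaussian channel there are also Divsalar's bound [3] and the refinements of the tangential-sphere bound studied in [14], which leave its exponent unchanged. Recent work such as [9] treats the complementary task of bounding the spectrum itself.

Section II sets up the problem and locates the limit of the known bounds. Section III gives the new bound, and Section IV the results on $\kappa^*$. Section V treats repeat-accumulate (RA) codes. The proofs are in the appendices.

## II. PRELIMINARIES

### A. System Model

Rates are in nats and inputs are $x=\pm1$. Each bit is assigned independently to the $j$-th memoryless binary-input output-symmetric (MBIOS) channel with probability $\alpha_j>0$. The receiver knows the assignment, and error probabilities are averaged over it. By including $j$ in the output $y$, we obtain one MBIOS channel

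$$p(y|x)=Q(y)\,(1+x\,t(y)).$$

Here $Q$ is the output law for a uniform input, and $t\in[-1,1]$ is symmetric under $Q$. Put $\theta=E_Qt^2$, so that $E[t\mid X=x]=\theta x$. We assume $0<\theta<1$. The Bhattacharyya constant of $p$ is denoted by $\gamma$.

Let $H$ be the binary entropy function, and let

$$\varphi(x)=\ln2-H\Big(\frac{1-x}2\Big)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)} .$$

For an input of mean $m$, write $E_m$ for expectation and $p_m=Q(1+mt)$ for the output law. The mutual information and the capacity are

$$I(m)=C-E_Q\varphi(mt),\qquad C=E_Q\varphi(t). \tag{1}$$

The series for $\varphi$ gives

$$C-I(m)\ge\frac{\theta m^2}2,\qquad I(m)\ge(1-m^2)\Big(C+\frac{m^2}{12}E_Qt^4\Big). \tag{2}$$

The values of $C$ and $\theta$ for channel $j$ alone are $C_j$ and $\theta_j$.

In the *Gaussian case*, channel $j$ adds standard normal noise to $\sqrt{s_j}\,x$, and $t=\tanh(\sqrt{s_j}\,y)$. We write $s_j=s\nu_j$ with $\sum_j\alpha_j\nu_j=1$, and call $\{\alpha_j,\nu_j\}$ the *profile*. The number $\tau=\sum_j\alpha_j\nu_j^2$ exceeds one unless all the SNRs are equal. For a fixed profile, as $s\to0$,

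$$\theta=s+O(s^2),\qquad C=\frac s2+O(s^2),\qquad E_Qt^4=3\tau s^2+O(s^3). \tag{3}$$

### B. Distance Spectrum and Rate Penalty

Consider binary linear codes, or ensembles, of length $n\to\infty$ and rate tending to $R$. Let $A_h$ be the average distance spectrum, $r(\delta)$ its exponent at $h=\delta n$, and $P_{\rm e}$ the ML block error probability. For $\mathcal U\subseteq\{1,\dots,n\}$, let $P_{\rm e}(\mathcal U)$ be the probability that some codeword whose distance from the transmitted one lies in $\mathcal U$ is at least as likely as it.

As in [10], some weights may be handled separately, for example by the union bound. So let $\mathcal U_n$ be any sets with $P_{\rm e}(\mathcal U_n^c)\to0$; the set of all nonzero weights always qualifies. Define

$$\xi=\max\Big\{0,\ \limsup_{n\to\infty}\frac1n\ln\Big(e^{-nR}\sum_{h\in\mathcal U_n}A_h(1-\theta)^h(1+\theta)^{n-h}\Big)\Big\}. \tag{4}$$

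The expression in parentheses is a binomially weighted sum of the ratios $A_h/\big(\binom nh2^{-n}e^{nR}\big)$. The Shulman–Feder bound uses the largest of these ratios instead.

Call $\kappa\ge0$ *admissible* for the channel if, for all such codes and sets,

$$R+\kappa\xi<C\quad\text{implies}\quad P_{\rm e}\to0 .$$

Let $\kappa^*$ be the infimum of the admissible numbers.

### C. The Limit of the Known Bounds

*Proposition 1 [The 1961 Gallager and DS2 Bounds]:* Consider the bounds of [11, Theorems 1 and 2].

- The 1961 Gallager bound shows that $\kappa=1$ is admissible.
- If $r(\delta)+\varphi(\theta)\ge C$ at $\delta=(1-\theta)/2$, then no choice of parameters and tilting measures makes the Gallager exponent positive at this $\delta$.
- The preceding statement holds for the DS2 exponent, with $C$ and $\theta$ replaced by

$$\tilde C=-\ln\sum_j\alpha_je^{-C_j}\le C,\qquad \tilde\theta=\sum_j\alpha_je^{\tilde C-C_j}\theta_j .$$

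*Discussion.* The proof (Appendix A) uses a joint law under which the transmitted word and its competitor both have the true channel statistics. The obstruction in the second item therefore applies to typical-pairs decoding as well.

## III. AN IMPROVED BOUND FOR PARALLEL CHANNELS UNDER ML DECODING

The tilting measures in [11] act on each symbol separately. We let the tilting of symbol $i$ depend on the posterior mean of that symbol given the earlier outputs. This mean depends on the whole code, yet the final bound involves only the rate and the spectrum.

*Theorem 1 [A Bound with Causal Tilting]:* Let $V_m$, $m\in[-1,1]$, be a measurable family of binary-input channels on the output space of $p$. Put

$$F_m(x,y)=\ln\frac{p(y|x)}{V_m(y|x)},\qquad \Gamma(m)=E_mF_m(X,Y).$$

Suppose that there are constants $z,a,L$ and $b\ge0$ such that, for all $m$:

1) $\int\sqrt{V_m(y|1)V_m(y|{-1})}\,dy\le z$;

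2) $\Gamma(m)\le a+bI(m)$;

3) $\int p(y|x)F_m(x,y)^2dy\le L$ for $x=\pm1$.

Then every linear code or ensemble of length $n$ and rate $R$ satisfies, for all $\mathcal U$ and $\varepsilon>0$,

$$P_{\rm e}\le P_{\rm e}(\mathcal U^c)+e^{n(a+bR+\varepsilon)}\sum_{h\in\mathcal U}A_hz^h+\frac{(3\sqrt{L/\theta}+2b)^2}{n\varepsilon^2}. \tag{5}$$

*Discussion.* A fixed symmetric auxiliary channel costs $\Gamma(0)$ per symbol. When $R<C$, however, the code symbols must be partly predictable from the past, and a predictable symbol is cheaper to tilt. Condition 2 turns this into a saving proportional to $C-R$.

Changing measure to an auxiliary channel is the device of Haroutunian's sphere-packing argument [6]. The use of the causal posterior mean was suggested by the stochastic-control proof of Chen's Gaussian convexity theorem [2]. Neither result is needed in the proof, which is in Appendix B.

## IV. THE OPTIMAL PENALTY FACTOR

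*Theorem 2 [How Far the Penalty Can Be Reduced]:* Let $\kappa_0=C/\ln(1+\theta)$.

(a) Every system of parallel MBIOS channels with $0<\theta<1$ has $\kappa^*\ge\kappa_0>\frac12$.

(b) For each $\theta\in(0,1)$ there is $\epsilon(\theta)>0$ such that $\kappa^*=\kappa_0$ whenever $E_Q[t^2(1-t^2)]\le\epsilon(\theta)$. In particular, parallel erasure channels have $\kappa^*=\theta\ln2/\ln(1+\theta)$.

(c) For each Gaussian profile with $\tau>1$ there is $s_0>0$ such that $\kappa^*=\kappa_0$ for $0<s\le s_0$. For $\tau=1$, we have $\kappa^*=\kappa_0+O(s^2)$ as $s\to0$.

(d) For Gaussian channels at any SNRs,

$$\kappa^*\le\Big(1+\frac1{2C}\sum_j\alpha_j\frac{s_j(1-\theta_j)^2}{1+s_j}\Big)^{-1}<1 .$$

*Discussion.* Part (b) applies at every value of $\theta$. It includes Gaussian systems made of one very strong and one very weak channel. In part (c), $\kappa_0=\frac12+O(s)$. We have not computed $\epsilon(\theta)$ or $s_0$, and outside these two ranges the exact value of $\kappa^*$ remains open. The proof is in Appendix C.

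The example behind (a) is a random linear code padded with $\eta n$ constant symbols. It has

$$\xi=\eta\ln(1+\theta),\qquad r(\delta)=R+(1-\eta)\Big[H\Big(\frac\delta{1-\eta}\Big)-\ln2\Big].$$

At $\delta=(1-\theta)/2$ this gives $r(\delta)+\varphi(\theta)=R+\xi+O(\eta^2)$. Let $\eta\to0$ in Proposition 1. It follows that the optimized Gallager bound cannot establish any $\kappa<1$ on any channel. The same holds for the DS2 bound, by taking $\pi=\alpha$ in Appendix A.

## V. APPLICATION TO REPEAT-ACCUMULATE CODES

Theorem 2 concerns the worst code and one functional of the spectrum. For low-rate RA codes on Gaussian channels, we now show that no other use of the spectrum does better to leading order.

The non-systematic ensemble NSRA$(N,q)$ has $n=qN$ and $R=(\ln2)/q$. Its average number of codewords with input weight $w$ and output weight $h$, and its spectrum exponent, are [4], [12, Eqs. (16), (17)]

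$$A_{w,h}=\binom Nw\binom{n-h}{\lfloor qw/2\rfloor}\binom{h-1}{\lceil qw/2\rceil-1}\Big/\binom n{qw}, \tag{6}$$

$$r_q(\delta)=\max_{0\le u\le2\min(\delta,1-\delta)}\Big\{-\Big(1-\frac1q\Big)H(u)+(1-\delta)H\Big(\frac u{2(1-\delta)}\Big)+\delta H\Big(\frac u{2\delta}\Big)\Big\}. \tag{7}$$

*Theorem 3 [The Gap to Capacity Guaranteed by the RA Spectrum]:* Fix a Gaussian profile and $G>0$, and put $G_0=4(\ln2)^3$. For each $q$, choose $s$ so that $C=R(1+G/q^2)$. The following statements hold for every sufficiently large fixed $q$, as $n\to\infty$.

(a) If $G>G_0$, then $P_{\rm e}\to0$ for every sequence of linear codes or ensembles of rate $R$ such that

$$\frac1n\ln A_h\le r_q\Big(\frac hn\Big)+o(1)\ \text{ uniformly in }h,\qquad \sum_{1\le h\le\delta_0n}A_h\gamma^h\to0\ \text{ for some }\delta_0>0 .$$

The uniformly interleaved NSRA ensemble is such a sequence.

(b) If $G<G_0$, the error probability of NSRA codes stays bounded away from zero, for all interleavers chosen independently of the mapper.

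(c) If $G<2G_0$, the optimized Gallager and DS2 exponents computed from $r_q$ each fail to be positive at some $\delta$. If $G>2G_0$, the Gallager bound combined with the union bound gives the conclusion of (a).

If $\tau>1$, the DS2 exponent fails on a wider range. For any fixed $G'<(\tau-1)(\ln2)/2$ and all large $q$, it fails whenever $R\le C\le R(1+G'/q)$.

*Discussion.* Jin and McEliece [7] showed, for a single Gaussian channel, that the gap of RA codes vanishes as $q\to\infty$. By Theorem 3, the Gallager bound places it at about $11.6/q^2$ dB for large $q$. The spectrum in fact guarantees about $5.8/q^2$ dB, and no smaller constant is valid. With unequal SNRs, the DS2 region of [11, Theorem 3] misses capacity by at least order $1/q$.

Part (b) is a second-order form of Gallager's argument that short parity checks waste capacity [5], [15]. The proof is in Appendix D.

## APPENDIX A: PROOF OF PROPOSITION 1

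Let $\langle\cdot\rangle$ denote the mean under $p(\cdot|1)$, and let $\Lambda=(1-t)/(1+t)$. Define

$$T=r(\delta)+\delta\ln\langle g\Lambda^\lambda\rangle+(1-\delta)\ln\langle g\rangle .$$

The DS2 exponent of [11] is $-\rho T$. There $g=(p_j(y|1)/\psi(y;j))^{1/\rho-1}$, where $p_j$ is the law of channel $j$ and each $\psi(\cdot;j)$ is a probability density. The Gallager exponent is

$$-\rho T-(1-\rho)\ln\langle g^{-\rho/(1-\rho)}\rangle ,$$

where $g=(p(y|1)/f(y))^{2\lambda-1}$ for an even function $f$. At $\rho=1$ it has $g=1$ and the last term is absent.

Take $f=Q$ and $\lambda=1$. Then $\langle g\rangle=1+\theta$ and $\langle g\Lambda\rangle=1-\theta$, and the last term is $\rho C+o(\rho)$ as $\rho\to0$. Hence $P_{\rm e}(\mathcal U_n)\to0$ if $R+\xi<C$.

For the other claims we may assume that $\rho>0$ and that all the means are finite. Draw $j$ from a probability vector $\pi$, and draw $Y$ from channel $j$ with input $1$. Given these, let $B=1$ with probability $(1-t)/2$, and $B=0$ otherwise. Write $\theta_\pi=\sum\pi_j\theta_j$ and $C_\pi=\sum\pi_jC_j$. Then

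$$P(B=1)=\frac{1-\theta_\pi}2=:\delta,\qquad I(B;j,Y)=C_\pi-\varphi(\theta_\pi).$$

Given $B=1$, the law of $t$ is symmetric, so $E[B\ln\Lambda]=0$. Apply Jensen's inequality to each mean in $T$, after changing measure to the corresponding conditional law given $B$. This gives

$$T\ge r(\delta)+\varphi(\theta_\pi)-C_\pi-D(\pi\|\alpha)+E\ln g .$$

For the Gallager bound take $\pi=\alpha$. By Jensen's inequality the last term of the exponent is at most $\rho E\ln g$. The exponent is thus at most $\rho[C-\varphi(\theta)-r(\delta)]$.

For the DS2 bound, $E\ln g$ is a nonnegative combination of divergences, whatever $\pi$ is. The choice $\pi_j=\alpha_je^{\tilde C-C_j}$ gives $C_\pi+D(\pi\|\alpha)=\tilde C$. ∎

## APPENDIX B: PROOF OF THEOREM 1

The bound can be averaged over an ensemble, so we fix one code. Let $\mathbf X$ be a uniform codeword and $\mathbf Y$ the output. Put $t_i=t(Y_i)$ and

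$$m_i=E[X_i\mid Y_1,\dots,Y_{i-1}],\qquad V(\mathbf y|\mathbf x)=\prod_iV_{m_i}(y_i|x_i),$$

with $m_i=0$ on impossible histories. Call $\mathbf x$ *acceptable* for $\mathbf y$ if

$$p(\mathbf y|\mathbf x)\le e^{n(a+bR+\varepsilon)}V(\mathbf y|\mathbf x).$$

We analyze the decoder that selects the most likely acceptable codeword. The ML decoder does at least as well.

*The transmitted word is acceptable with high probability.* Since $x$ takes two values, we can write

$$E[F_m(x,Y)\mid X=x]=\Gamma(m)+d(m)(x-m),\qquad |d(m)|\le\sqrt L .$$

Hence $\ln\frac{p(\mathbf Y|\mathbf X)}{V(\mathbf Y|\mathbf X)}=\sum_i\Gamma(m_i)+S_1+S_2+S_3$, where

$$S_1=\sum_i\big[F_{m_i}(X_i,Y_i)-\Gamma(m_i)-d(m_i)(X_i-m_i)\big],$$

$$S_2=\sum_id(m_i)\Big(X_i-\frac{t_i}\theta\Big),\qquad S_3=\sum_id(m_i)\Big(\frac{t_i}\theta-m_i\Big).$$

The sums $S_1$ and $S_2$ are martingales for the filtration generated by $(\mathbf X,Y_1,\dots,Y_i)$. The sum $S_3$ is a martingale for the filtration generated by the outputs alone. In both filtrations the conditional mean of $t_i^2$ is $\theta$. So each sum has second moment at most $nL/\theta$.

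The output density is $P(\mathbf y)=\prod_ip_{m_i}(y_i)$, and $P(\mathbf Y)\ge e^{-nR}p(\mathbf Y|\mathbf X)$. Therefore

$$nR\ge\sum_i\ln\frac{1+X_it_i}{1+m_it_i}=\sum_iI(m_i)+S_4-S_5,$$

where

$$S_4=\sum_i[\ln(1+X_it_i)-C],\qquad S_5=\sum_i[\ln(1+m_it_i)-C+I(m_i)].$$

By (1), these are martingales for the first and the second filtration, respectively. Each has second moment at most $n$, because $u\ln^2u\le1$ on $[0,2]$. Condition 2 now gives

$$\ln\frac{p(\mathbf Y|\mathbf X)}{V(\mathbf Y|\mathbf X)}\le n(a+bR)+S_1+S_2+S_3+b(S_5-S_4).$$

By the Minkowski and Chebyshev inequalities, $\mathbf X$ is unacceptable with probability at most the last term of (5).

*Acceptable competitors.* Competitors at distances outside $\mathcal U$ contribute at most $P_{\rm e}(\mathcal U^c)$. Suppose that $\mathbf x$ and $\mathbf x'$ are both acceptable and that $p(\mathbf y|\mathbf x')\ge p(\mathbf y|\mathbf x)$. Then

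$$p(\mathbf y|\mathbf x)\le\sqrt{p(\mathbf y|\mathbf x)p(\mathbf y|\mathbf x')}\le e^{n(a+bR+\varepsilon)}\sqrt{V(\mathbf y|\mathbf x)V(\mathbf y|\mathbf x')} .$$

Integrate over $y_n,y_{n-1},\dots,y_1$ in this order. Whatever the past, coordinate $i$ contributes $1$ if $x_i=x_i'$, and at most $z$ otherwise. Summing over the competitors at distances in $\mathcal U$ gives the middle term of (5). ∎

## APPENDIX C: PROOF OF THEOREM 2

### A. The Lower Bound

We have $\kappa_0>\frac12$ because $C\ge\theta/2$. Let $\kappa<\kappa_0$ and $0<\eta<1$. Choose $R$ with

$$(1-\eta)C<R<\min\{C-\kappa\eta\ln(1+\theta),\ (1-\eta)\ln2\}.$$

Take a uniformly random linear code of dimension $\lfloor nR/\ln2\rfloor$ and length $n'=\lceil(1-\eta)n\rceil$, and append $n-n'$ constant symbols. Then $A_h\le\binom{n'}h2^{-n'}e^{nR}$ for $h\ge1$. With $\mathcal U_n=\{1,\dots,n\}$, this gives $\xi\le\eta\ln(1+\theta)$, so $R+\kappa\xi<C$.

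Only $n'$ symbols carry information, and $R>(1-\eta)C$. By the converse to the coding theorem, $P_{\rm e}\not\to0$. This proves (a).

### B. A Reduction

Put $z=(1-\theta)/(1+\theta)$, $\mu_0=1/\kappa_0-1$ and $v=1-m^2$. The channel

$$V_0(y|x)=p(y|x)\frac{1+xt}{1+\theta}$$

has Bhattacharyya constant $z$, and $\Gamma(0)=\ln(1+\theta)-C=\mu_0C>0$. Suppose that a family $V_m$ satisfies Conditions 1 and 3 with this $z$, and that for some $\mu\ge0$

$$\Gamma(m)\le\mu_0C-\mu\,(C-I(m))\quad\text{for all }m. \tag{8}$$

By (4), the middle term of (5) then has exponent at most $\xi-(1+\mu)(C-R)+\varepsilon$. So $1/(1+\mu)$ is admissible. For $\mu=\mu_0$, inequality (8) reads $\Gamma(m)\le\mu_0I(m)$ and gives $\kappa^*=\kappa_0$.

We also use the following consequence of Taylor's theorem.

(F) An even function on $[-1,1]$ with $C^2$ norm $\Delta$ that vanishes at $0$ is $O(\Delta m^2)$. If it also vanishes at $\pm1$, it is $O(\Delta m^2v)$.

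Below, $B(m)$ denotes the Bhattacharyya constant of $V_m$.

### C. Channels Close to an Erasure Channel

Put $\bar\theta=1-\theta$, $U=(1+m^2/30)\ln(1+\theta)$ and $u_x=(1-xm)U$. Define $\ell_x\ge0$ by $\bar\theta+\theta2^{\ell_x}=e^{u_x}$, and set

$$V_m(y|x)=\frac{p(y|x)(1+xt)^{\ell_x}}{N_x},\qquad N_x=E_Q(1+t)^{1+\ell_x}.$$

Condition 3 holds because $\ell_x$ is bounded. Moreover,

$$B(m)=\frac{E_Q\big[(1+t)^{(1+\ell_1)/2}(1-t)^{(1+\ell_{-1})/2}\big]}{\sqrt{N_1N_{-1}}},\qquad \Gamma(m)=\sum_x\frac{1+xm}2(\ln N_x-\ell_xC).$$

By (2), it suffices to show that the following two functions are nonnegative:

$$\Phi_1=\ln\frac z{B(m)},\qquad \Phi_2=\mu_0v\Big(C+\frac{m^2}{12}E_Qt^4\Big)-\Gamma(m).$$

For every channel, both are even in $m$ and vanish at $m=0$, where $\ell_x=1$. Also $\Phi_2(\pm1)=0$, since $\ell_x=0$ when $x=m$.

Consider first the erasure channel, for which $C=\theta\ln2$ and $E_Qt^4=\theta$. Here $N_x=e^{u_x}$ and $B(m)=\bar\theta e^{-U}$, so

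$$\Phi_1=\frac{m^2}{30}\ln(1+\theta).$$

Further, $\ln N_x-\ell_xC=f(u_x)$, where $f(u)=u-\theta\ln((e^u-\bar\theta)/\theta)$. We have $f(0)=f'(0)=0$, and $f'(u)=\bar\theta-\theta\bar\theta/(e^u-\bar\theta)$ is concave. Hence $\chi(u)=f(u)/u=\int_0^1f'(uw)\,dw$ is concave, with $\chi(0)=0$. It follows that

$$\Gamma(m)=vU\,\frac{\chi(u_1)+\chi(u_{-1})}2\le vU\chi(U)\le v\Big(1+\frac{m^2}{30}\Big)^2\mu_0C .$$

Since $\frac1{12\ln2}-\frac2{30}-\frac1{900}>\frac1{20}$, we get $\Phi_2\ge\mu_0Cm^2v/20$.

Now fix $\theta$ and let $E_Q[t^2(1-t^2)]\to0$. The law of $t$ converges weakly to that of the erasure channel. All powers of $1\pm t$ above have exponents at least $\frac12$. So the integrands and their first two derivatives in $m$ are continuous in $(m,t)\in[-1,1]^2$. Thus $\Phi_1$ and $\Phi_2$ converge in $C^2$ to their erasure-channel versions. Applying (F) to the differences shows that both are eventually nonnegative. This proves (b).

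### D. Gaussian Channels at Low SNR

Let $k\in[0,3\tau]$ and $\beta=ksm^2/2$. For inputs $x,x'$, put $\Pi=(x-m)(x'-m)$ and $\Sigma=x+x'-2m$. Define

$$Z(x,x')=E_Q\Big[\frac{(1+xt)(1+x't)}{1+mt}e^{-\beta\Sigma t}\Big],\qquad V_m(y|x)=\frac{p(y|x)^2e^{-2\beta(x-m)t}}{p_m(y)\,Z(x,x)} .$$

Condition 3 holds because $|F_m|=O(1+|y|)$ uniformly in $m$. Put $\Psi_1=2\ln(z/B(m))$ and $\Psi_2=\mu_0I(m)-\Gamma(m)$. Direct substitution gives

$$\Psi_1=\ln\frac{z^2Z(1,1)Z(-1,-1)}{Z(1,-1)^2},\qquad \Psi_2=\frac{I(m)}{\kappa_0}-E_m\ln Z(X,X)-2\beta\theta v .$$

Under $Q$ we have $t=\tanh(\sqrt{s\nu_j}\,W\pm s\nu_j)$ with $W$ standard normal. Also $1/(1+mt)\le e^{2|\operatorname{artanh}t|}$, which has moments of all orders. We may therefore differentiate under the expectations. So $Z$ and $I$ are smooth in $(m,k,\sqrt s)$, including at $m=\pm1$, and are even in $\sqrt s$. The remainders below are consequently $O(s^3)$ in the $C^2$ norm in $m$, uniformly in $k$.

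We use the identity

$$\frac{(1+xt)(1+x't)}{1+mt}=1+(m+\Sigma)t+\frac{\Pi t^2}{1+mt}.$$

Together with (3) and the symmetry of $t$, it gives

$$\ln Z=\Pi(\theta+3\tau s^2m^2)-\frac{s^2}2\Pi^2-\frac k2s^2m^2\,\Sigma(\Sigma+m)+O(s^3).$$

The coefficients of $xx'$ in $\Pi$, $\Pi^2$ and $\Sigma(\Sigma+m)$ are $1$, $4m^2$ and $2$. For $x=x'=X$, their means under $E_m$ are $v$, $v(1+3m^2)$ and $4v$. In addition,

$$\ln z=-2\theta+O(s^3),\qquad \ln(1+\theta)=\theta-\frac{s^2}2+O(s^3),$$

$$I(m)=vC+\frac\tau4s^2m^2v+O(s^3),\qquad \frac1{\kappa_0}=2+O(s).$$

Both $\Psi_1$ and $\Psi_2$ are even in $m$ and vanish exactly at $m=0$. Also $\Psi_2(\pm1)=0$, since $Z(m,m)=1$ there. Substituting, and applying (F) to the remainders, we obtain

$$\Psi_1=4s^2m^2\,[\,3\tau-2-k+O(s)\,],\qquad \Psi_2=s^2m^2v\,\Big[k+\frac32-\frac52\tau+O(s)\Big].$$

Choose $k=3\tau-2-Ks$, with $K$ larger than the implied constant in the first bracket. For small $s$ we then have $\Psi_1\ge0$, which is Condition 1, and

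$$\Psi_2=s^2m^2v\Big[\frac{\tau-1}2+O(s)\Big].$$

If $\tau>1$, this is nonnegative for small $s$, so $\kappa^*=\kappa_0$. If $\tau=1$, then (2) gives $\Psi_2\ge-O(s^2)(C-I(m))$. In that case (8) holds with $\mu=\mu_0-O(s^2)$. This proves (c).

### E. Gaussian Channels at Any SNR

On channel $j$, let $V_m(y|x)=V_0(y+c_jm|x)$ with $c_j=\sqrt{s_j}(1-\theta_j)/(1+s_j)$. A shift common to both inputs preserves the Bhattacharyya constant. Condition 3 again follows from $|F_m|=O(1+|y|)$.

Up to a constant, $\ln V_0(y|x)=-y^2/2+2\sqrt{s_j}\,xy-\ln\cosh(\sqrt{s_j}\,y)$. Given $j$, its derivative in $y$ has mean $\sqrt{s_j}(1-\theta_j)m$ under $E_m$. Its second derivative is at least $-(1+s_j)$. Hence

$$\Gamma(m)\le\mu_0C-\frac{m^2}2\sum_j\alpha_j\frac{s_j(1-\theta_j)^2}{1+s_j}.$$

By (2), $m^2\ge(C-I(m))/C$. This gives (8) and proves (d). ∎

## APPENDIX D: PROOF OF THEOREM 3

In all the cases considered, $C=R(1+O(1/q))$. Hence

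$$\theta=2R(1+O(1/q)),\qquad \ln\frac1\gamma=R(1+O(1/q)),\qquad \frac{q\theta^4}2=\frac{2G_0R}{q^2}+O(q^{-4}). \tag{9}$$

Put $\omega=1-2\delta$. The last two terms in (7) form the conditional entropy of one Bernoulli$(\delta)$ bit given another that differs from it with probability $u$. Computing the joint entropy by first revealing whether the bits differ gives

$$r_q(\delta)=\max_u\Big\{\frac{H(u)}q+\varphi(\omega)-(1-u)\varphi\Big(\frac\omega{1-u}\Big)\Big\}\le\max_u\Big\{\frac{H(u)}q-\frac{u\,\omega^2}{2(1-u)}\Big\}. \tag{10}$$

The inequality follows term by term from the series for $\varphi$.

*Proof of (a).* Let $\mathcal U_n$ consist of the weights with $|\omega|\le\frac14$.

For the other weights, (10) gives $r_q(\delta)\le\frac1q\ln(1+e^{-q/32})$. Also, inserting $x\ln\frac1x\le H(x)\le x\ln\frac ex$ in (7) gives

$$r_q(\delta)\le\max_u\frac uq\ln\frac{(2e\sqrt\delta)^q}u\le\frac{(2e\sqrt\delta)^q}{eq}.$$

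Use the second estimate when $2e\sqrt\delta\le\frac12$, and the first otherwise. For large $q$ they show that $r_q(\delta)\le\delta R/2$ whenever $|\omega|>\frac14$. By (9), the hypotheses and the union bound, $P_{\rm e}(\mathcal U_n^c)\to0$.

Next put $x=1-2u$. By (10), the exponent in (4) is at most the maximum, over $u$ and $|\omega|\le\frac14$, of

$$-\frac{\varphi(x)}q-\frac{u\,\omega^2}{2(1-u)}+\omega\operatorname{artanh}\theta-\frac{\theta^2}2 .$$

Fix $u_0\in(0,\frac12)$ with $H(u_0)=\frac14\ln2$. For $u\le u_0$, this expression is at most $-\frac34R+\frac14\operatorname{artanh}\theta$, which is negative for large $q$. For $u>u_0$, maximizing over all real $\omega$ bounds it by

$$-\frac{x^2}{2q}+\frac{\theta^2x}{1-x}+O(q^{-4})\le\theta^2x-\frac{x^2}2\Big(\frac1q-\frac{\theta^2}{u_0}\Big)+O(q^{-4})\le\frac{q\theta^4}2+O(q^{-4}).$$

Therefore

$$\xi\le2G_0R/q^2+O(q^{-4}). \tag{11}$$

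Theorem 2 gives $\kappa^*=\frac12+O(1/q)$, and $C-R=GR/q^2$. So $P_{\rm e}\to0$ if $G>G_0$.

It remains to check the hypotheses for the NSRA ensemble. The first follows from (6) by Stirling's formula. For the second, put $k=qw\le2h$ and use

$$\Big(\frac nk\Big)^k\le\binom nk\le\Big(\frac{en}k\Big)^k,\qquad \sum_h\binom{h-1}{\lceil k/2\rceil-1}\gamma^h\le(1-\gamma)^{-k}.$$

These give, with a constant $c_\gamma$ depending only on $\gamma$,

$$\sum_{1\le h\le\delta_0n}A_h\gamma^h\le\sum_{1\le k\le2\delta_0n}\big[c_\gamma(k/n)^{1/2-1/q}\big]^k .$$

For $q\ge3$ and small $\delta_0$, the right side tends to zero by dominated convergence.

*Proof of (b).* In an NSRA codeword, the products $X_{i-1}X_i$ are equal at the $q$ positions fed by one information bit. Discard the group containing position $1$. Put $w_i=t_{i-1}t_i$. For each of the other $N-1$ groups, define $T=\sum w_i$ and $S=\sum w_i^2$, with sums over that group. Set

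$$\Omega=\prod_{\rm groups}\frac{1+T^2/2}{1+S/2}.$$

Under $Q^n$, given all the $|t_i|$, the signs of $w_2,\dots,w_n$ are independent and uniform. So $E_{Q^n}\Omega=1$, and Jensen's inequality gives

$$nC-I(\mathbf X;\mathbf Y)=D(P_{\mathbf Y}\|Q^n)\ge E\ln\Omega .$$

Multiplying the $t_i$ by a codeword leaves $\Omega$ unchanged. We may therefore assume that the all-ones word is sent.

The $t_i$ are then i.i.d., with $Et_i=Et_i^2=\theta$. The $w_i$ are 1-dependent, with

$$Ew_i=Ew_i^2=\theta^2,\qquad \operatorname{Cov}(w_i,w_{i+1})=\theta^3-\theta^4\ge0,\qquad \|w_i\|_4=O(1/q).$$

Put $\zeta=q\theta^2=O(1/q)$. Then $ES=ET=\zeta$ and $\zeta-q\theta^4\le\operatorname{Var}T\le\zeta+O(q^{-2})$. By 1-dependence, only $O(q)$ joint cumulants of each fixed order are nonzero within a group. So the third and fourth cumulants of $T$ are $O(q^{-2})$ and $O(q^{-3})$. It follows that

$$ET^2\ge\zeta+\zeta^2-O(q^{-3}),\qquad ET^4=3\zeta^2+O(q^{-3}).$$

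Apply $\ln(1+u)\ge u-u^2/2$ to the numerator of each factor, and Jensen's inequality to its denominator. Each group contributes to $E\ln\Omega$ at least

$$\frac{ET^2}2-\frac{ET^4}8-\ln\Big(1+\frac\zeta2\Big)\ge\frac{\zeta^2}4-O(q^{-3})=\frac{G_0\ln2}{q^2}-O(q^{-3}).$$

Hence

$$\limsup_{N\to\infty}\frac{I(\mathbf X;\mathbf Y)}{N\ln2}\le1+\frac{G-G_0}{q^2}+O(q^{-3}).$$

For $G<G_0$ and large $q$ this is less than one, and Fano's inequality completes the proof.

*Proof of (c) and of the last claim.* The case $G>2G_0$ follows from (11) and the first item of Proposition 1.

For the other direction, let $\omega$ be $\theta$ or $\tilde\theta$. Both equal $2R(1+O(1/q))$. In the equality in (10), take $u=(1-x)/2$ with $x=q\omega^2$. This gives

$$r_q(\delta)+\varphi(\omega)\ge R-\frac{x^2}{2q}+\frac{\omega^2x}{1+x}-O(q^{-4})=R\Big(1+\frac{2G_0}{q^2}\Big)-O(q^{-4}).$$

If $G<2G_0$, the right side exceeds $C\ge\tilde C$ for large $q$. Proposition 1 then applies to both exponents.

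Finally, $C_j=R\nu_j+O(q^{-2})$, so $\tilde C=C-\frac{\tau-1}2R^2+O(q^{-3})$. If $C\le R(1+G'/q)$, this is below $R$ for large $q$. The DS2 exponent then fails by the same inequality. ∎
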